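# Infinitary Strong Completeness for Probabilistic Simulation Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ibeling axiomatized linear inequalities between probabilities of counterfactuals, interpreted by intervention on probabilistic Turing machines. That theorem, like its later polynomial counterpart, covers only finite sets of premises. We give an infinitary extension that is sound and complete for arbitrary sets of linear or polynomial premises. It applies to the same two classes of models: all machines with fair coins (and the usual two-way tapes), and those that halt almost surely. Derivations use auxiliary propositional letters and three rules of proof by countably many cases. The letters are unnecessary when the premises mention finitely many variables. In that case an Archimedean rule alone suffices for machines with one coin of arbitrary bias. It also suffices for fair coins if, in addition, the premises are a computably enumerable set of linear Horn formulas and the conclusion is linear. We show that no countable set of sound Hilbert-style rule instances in the original language is strongly complete for fair coins. Finally, fair-coin satisfiability of computably enumerable premise sets is $\Sigma^0_4$-complete, and $\Sigma^0_3$-complete under almost-sure halting.

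## 1 Introduction

A program can serve as a causal model. To evaluate a conditional $\langle\alpha\rangle\beta$, one holds some variables fixed as $\alpha$ prescribes, runs the program, and checks whether it halts with $\beta$ true. Ibeling and Icard [6] axiomatized these conditionals. Ibeling [5] added fair coins and proved that a system $\mathsf{AX}$, modeled on that of Fagin, Halpern and Megiddo [4], is complete for linear inequalities between their probabilities. For recursive structural models and the corresponding programs, polynomial inequalities were later axiomatized in [8], and their satisfiability problem was classified in [14].

These completeness theorems are *weak*: they concern finitely many premises. Compactness fails, so no finitary system can do better [6,7,8]. In other probability logics, *strong* completeness has been recovered by infinitary rules [15]. The closest results treat polynomial inequalities over arbitrary probability measures [16], and probabilistic counterfactuals over finite populations with finitely many variables [1]. We know of no such result for simulation models.

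Infinite premise sets have consequences for simulation models for three different reasons.

1. *Probabilities are real numbers.* The premises $\mathbb P(\langle\rangle X_1)\le 1/k$, for $k\ge1$, entail $\mathbb P(\langle\rangle X_1)=0$.
2. *A halting run inspects finitely many variables.* The premises $\mathbb P(\langle X_n\rangle X_1)\ge 1/2$, for $n\ge2$, entail $\mathbb P(\langle\rangle\neg X_1)\le 1/2$.
3. *Halting runs can be enumerated.* Rational bounds that pin $\mathbb P(\langle\rangle X_1)$ to a noncomputable number entail $\mathbb P(\langle\rangle\top)<1$.

We give one infinitary rule for each reason and prove that nothing else is needed. The resulting system is strongly complete for both classes of [5], in the linear and the polynomial language. Its derivations use auxiliary letters that record finite halting runs. Dropping the third rule gives exactly the logic of independent coins with arbitrary biases, and simpler systems suffice for finitely many variables (Theorem 1). We then show that the customary format of infinitary rules cannot give strong completeness for fair coins (Proposition 1). Lastly we determine the complexity of satisfiability for computably enumerable (c.e.) premise sets (Theorem 2).

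The proofs draw on model existence arguments from infinitary logic [11], representations of measures on domains [3,13], Bernoulli factories [10], and effectively closed sets [2,12]. We indicate each debt where it arises.

## 2 Probabilistic Simulation Models and the Logical Language

### 2.1 Simulation Models

A *machine* is a deterministic Turing machine with two tapes. Its binary memory tape holds the variables $X_1,X_2,\dots$ on squares $1,2,\dots$. Its read-only random tape holds a sequence $\mathbf r\in\{0,1\}^\infty$. The remaining details are left open in [5]. We take each tape to have a left end marker and a head that moves in both directions.

**Definition 1 (Intervention [5,6]).** An *intervention* is a sequence $\alpha\in\{0,1,*\}^\infty$ with finitely many entries other than $*$. Square $i$ is *free* if $\alpha(i)=*$ and *frozen* otherwise. The run of a machine *under* $\alpha$ starts with $\alpha(i)$ on each frozen square $i$ and $0$ elsewhere. Writes to frozen squares have no effect.

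Write $\alpha|N$ for the first $N$ entries of $\alpha$. A word $u\in\{0,1,*\}^N$ also denotes the intervention $u{*}{*}\cdots$. If $w\in\{0,1\}^N$ agrees with $\alpha|N$ on the frozen squares, let $\alpha[w]$ be the initial tape of $\alpha$ with its first $N$ squares replaced by $w$.

Interventions can interfere with a machine's workspace, so pseudocode needs some justification. By a *program* we mean an algorithm with private memory that may read any bit of $\mathbf r$ and ask for any entry $\alpha(i)$. It may stop with a word $w$ as above, in which case its result is $\alpha[w]$.

**Lemma 1.** *For every program there is a machine that, for all $\alpha$ and $\mathbf r$, halts exactly when the program stops, with the program's result on its memory tape.*

*Proof.* As in [6], a machine can test whether the scanned square is frozen by trying to toggle it and then restoring it. By skipping the finitely many frozen squares, it can use the free squares as an ordinary blank tape. There it simulates the private memory in a block code, marking the simulated head position so that it can leave and return.

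To read bit $j$ of $\mathbf r$, the machine stores $j$ in unary, rewinds the random head, and advances that head once for each unary mark. To find $\alpha(j)$, it places the random head in the same way and rewinds the memory head. It then moves the memory head right and the random head left together, until the latter reaches its marker, and tests the scanned square.

When the program stops with $w$, the machine computes the word $v$ obtained by deleting the frozen positions of $w$. It must leave $v00\cdots$ on the free squares. It moves the code of $v$ past the first $|v|+2$ free squares and erases all other data. It copies $v$ bit by bit to the left end, keeping a sentinel $1$ just after the part already copied. Finally it erases the code and the sentinel. ∎

The tape conventions are used only here. If machines are given a private work tape, the lemma is immediate, even with a one-way random tape.

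### 2.2 The Basic Language

**Syntax.** A *conditional* is an expression $\langle\alpha\rangle\beta$, where $\beta$ is a propositional formula over $X_1,X_2,\dots$ and $\alpha$ is an intervention, written as a conjunction of literals. We write $\langle\rangle$ for the empty intervention. *Basic formulas* are Boolean combinations of conditionals. A basic formula is *positive* if it is built from conditionals by $\wedge$ and $\vee$ alone; the consequents may contain negations.

**Semantics.**

**Definition 2.** A *world* $f$ assigns to every intervention $\alpha$ either the symbol $\uparrow$ or a binary tape agreeing with $\alpha$ on the frozen squares. It is *total* if it never takes the value $\uparrow$. We put $f\models\langle\alpha\rangle\beta$ iff $f(\alpha)\ne{\uparrow}$ and $f(\alpha)$ satisfies $\beta$.

A machine $\mathsf T$ and a random tape $\mathbf r$ determine a world $f_{\mathsf T,\mathbf r}$. Its value at $\alpha$ is the final memory tape of the run under $\alpha$, or $\uparrow$ if that run diverges.

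With the product topology, and $\uparrow$ isolated, the worlds form a compact metrizable space. Basic formulas define a base of clopen sets, and the total worlds form a closed subspace.

The *$n$-table* of $f$ maps each $u\in\{0,1,*\}^n$ to the first $n$ bits of $f(u)$, or to $\uparrow$. It determines the truth of every basic formula in $X_1,\dots,X_n$. Every table is produced by a deterministic machine that tests the first $n$ squares and consults its finite control [6]. If the table is total, this machine always halts. So truth in all worlds and truth in all total worlds are the two notions of non-probabilistic validity used in [5].

### 2.3 Adding Probabilities

**Syntax.** A *term* is an integer polynomial in expressions $\mathbb P(\psi)$, with $\psi$ basic. It is *linear* if its degree is at most one. *Formulas* are Boolean combinations of inequalities $t\le0$. Other comparisons and rational constants are the usual abbreviations.

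Throughout, $\mathcal L$ may be either the linear language of [5] or the full polynomial language. A *Horn formula*, as in linear constraint reasoning [9], has the form
$$(t_1=0\wedge\dots\wedge t_k=0)\to t\le0\qquad\text{or}\qquad(t_1=0\wedge\dots\wedge t_k=0)\to t<0,$$
where $k\ge0$ and all terms are linear.

**Semantics.** A Borel probability measure on worlds gives each term a value, and hence each formula a truth value. A *model* is a machine $\mathsf T$ together with a distribution for $\mathbf r$. Its formulas are evaluated under the law of $f_{\mathsf T,\mathbf r}$. For a class $\mathcal C$ of models, $\Gamma\models_{\mathcal C}\varphi$ means that every model of $\Gamma$ in $\mathcal C$ satisfies $\varphi$.

### 2.4 Coins and Almost-Sure Halting

We consider three classes of models. In each, the random bits are independent.

- In $\mathcal M$, all bits are fair.
- In $\mathcal M_{\rm one}$, all bits have the same bias, an arbitrary real $p\in(0,1)$.
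- In $\mathcal M_{\rm all}$, bit $j$ has its own bias, an arbitrary real $p_j\in[0,1]$.

A superscript $\downarrow$ restricts a class to the models that halt with probability one under every intervention. Since there are countably many interventions, this says that $f_{\mathsf T,\mathbf r}$ is almost surely total. The classes of [5] are $\mathcal M$ and $\mathcal M^\downarrow$.

A real $x$ is *left-c.e.* if the set of rationals below $x$ is c.e. A family $(x_\theta)$ is *uniformly left-c.e.* if $\{(\theta,q):q\in\mathbb Q,\ q<x_\theta\}$ is c.e.

## 3 Axiomatic Systems

**Definition 3 ([5]).** The system $\mathsf{AX}$ consists of the propositional tautologies, modus ponens, and these axioms.

- $\mathsf{NonNeg}$: $\mathbb P(\psi)\ge0$.
- $\mathsf{Norm}$: $\mathbb P(\top)=1$.
- $\mathsf{Add}$: $\mathbb P(\psi\wedge\chi)+\mathbb P(\psi\wedge\neg\chi)=\mathbb P(\psi)$.
- $\mathsf{Dist}$: $\mathbb P(\psi)=\mathbb P(\chi)$, if $\psi\leftrightarrow\chi$ holds in all worlds.
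- $\mathsf{Ineq}$: all instances in $\mathcal L$ of quantifier-free formulas valid in the ordered field of reals.

In $\mathsf{AX}^\downarrow$, the condition in $\mathsf{Dist}$ refers to total worlds.

Finitely many schemes generate $\mathsf{Ineq}$; see [4] for the linear case and [8] for the polynomial case. We next add the auxiliary letters.

**Definition 4.** A *certificate* of length $N\ge1$ is a new propositional letter $h_{u,w}$, where $u\in\{0,1,*\}^N$ and $w\in\{0,1\}^N$ agrees with $u$ on the frozen squares. It *applies* to $\alpha$ if $\alpha|N=u$. Let $H_{\alpha,N}$ be the disjunction of the certificates of length $N$ that apply to $\alpha$.

Boolean combinations of conditionals and certificates are evaluated at *pairs* $(f,Z)$, where $f$ is a world and $Z$ is any set of certificates. The system $\mathsf{AX}^+$ is $\mathsf{AX}$ for this larger basic language, with pairs in place of worlds, together with

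- $\mathsf{Cert}$: $\mathbb P(h_{u,w}\wedge\neg\langle\alpha\rangle\beta)=0$, if $h_{u,w}$ applies to $\alpha$ and $\alpha[w]$ satisfies $\beta$.

The system $\mathsf{AX}^{+\downarrow}$ is obtained from $\mathsf{AX}^\downarrow$ in the same way.

Certificates will occur only inside derivations. A *positive certificate formula* is built from certificates by $\wedge$ and $\vee$. For a real $x$, let $[\mathbb P(\psi)\doteq x]$ be the set of all formulas $a\le\mathbb P(\psi)\le b$ with $a,b$ rational and $a<x<b$.

**Definition 5.** A *case rule* is a countable family $(\Delta_i)$ of sets of formulas, called its *cases*. Given a finitary system and some case rules, $\vdash$ is the least relation such that

1. $\Gamma\vdash\varphi$ if $\varphi$ has a finite derivation from $\Gamma$;
2. $\Gamma\vdash\varphi$ if, for one of the rules, $\Gamma\cup\Delta_i\vdash\varphi$ for every $i$.

We use the following rules.

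- $\mathsf{Arch}$, one rule for each term $t$. The cases are $\{t\le0\}$ and the sets $\{kt\ge1\}$ for $k\ge1$.
- $\mathsf{Loc}$, one rule for each $\alpha$ and $k\ge1$. The cases are $\{\mathbb P(\langle\alpha\rangle\top\wedge\neg H_{\alpha,N})\le1/k\}$ for $N\ge1$.
- $\mathsf{Enum}$, a single rule. It has a case $\bigcup_\theta[\mathbb P(\theta)\doteq x_\theta]$ for each uniformly left-c.e. family $(x_\theta)$ indexed by the positive certificate formulas.
- $\mathsf{Enum}_0$, one rule for each positive basic formula $\psi$. The cases are $[\mathbb P(\psi)\doteq x]$ for left-c.e. $x$.

Our main result is the following.

**Theorem 1.** *Let $\Gamma\cup\{\varphi\}\subseteq\mathcal L$. In each row below, under the stated restriction, $\Gamma\vdash\varphi$ if and only if $\Gamma\models_{\mathcal C}\varphi$.*

| | System | $\mathcal C$ | Restriction |
|---|---|---|---|
| (a) | $\mathsf{AX}^++\mathsf{Arch}+\mathsf{Loc}+\mathsf{Enum}$ | $\mathcal M$ | none |
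| (b) | $\mathsf{AX}^++\mathsf{Arch}+\mathsf{Loc}$ | $\mathcal M_{\rm all}$ | none |
| (c) | $\mathsf{AX}+\mathsf{Arch}+\mathsf{Enum}_0$ | $\mathcal M$ | $\Gamma$ mentions finitely many variables |
| (d) | $\mathsf{AX}+\mathsf{Arch}$ | $\mathcal M_{\rm one}$ | $\Gamma$ mentions finitely many variables |
| (e) | $\mathsf{AX}+\mathsf{Arch}$ | $\mathcal M$ | $\Gamma$ is a c.e. set of Horn formulas in finitely many variables, and $\varphi$ is linear |

*The same holds for $\mathcal C^\downarrow$, with $\mathsf{AX}^\downarrow$ and $\mathsf{AX}^{+\downarrow}$ in place of $\mathsf{AX}$ and $\mathsf{AX}^+$. In (b), one fixed machine with varying biases supplies all countermodels.*

The proof occupies Sections 3.1–3.3. For the $\downarrow$ versions, read "total world" and "total table" throughout.

### 3.1 Soundness

Given $\mathsf T$ and $\mathbf r$, put $h_{u,w}$ in $Z_{\mathsf T,\mathbf r}$ iff the run under $u$ halts without visiting a memory square beyond $|u|$, leaving $w$ on the first $|u|$ squares. Evaluate formulas with certificates under the law of $(f_{\mathsf T,\mathbf r},Z_{\mathsf T,\mathbf r})$. By induction on $\vdash$, it suffices to show that each model of the relevant class satisfies the axioms and at least one case of each rule.

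This is clear for the axioms of Definition 3 and for $\mathsf{Arch}$. If $h_{u,w}\in Z_{\mathsf T,\mathbf r}$ applies to $\alpha$, the run under $\alpha$ takes the same steps as the run under $u$. It therefore ends with $\alpha[w]$, which gives $\mathsf{Cert}$. Likewise, $H_{\alpha,N}$ is the event that the run under $\alpha$ halts within the first $N$ squares. These events increase to $\langle\alpha\rangle\top$, which gives $\mathsf{Loc}$.

A positive formula of either kind holds on the union of a c.e. set of cylinders of random tapes, and this set can be found from the formula. With fair coins, the measures of these unions are uniformly left-c.e. This gives $\mathsf{Enum}$ and $\mathsf{Enum}_0$.

### 3.2 Completeness for Arbitrary Premises

We first obtain a measure and then a machine. The first step is a standard model existence argument; compare [11,15].

**Lemma 2.** *Suppose $\Gamma\nvdash\varphi$ in one of the systems of Theorem 1. Then some Borel probability measure $Q$ on worlds (on pairs, for $\mathsf{AX}^+$) satisfies $\Gamma\cup\{\neg\varphi\}$, all the axioms, and a case of each rule.*

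*Proof.* List the countably many rules and put $\Gamma_0=\Gamma$. If $\Gamma_{j-1}\nvdash\varphi$, the $j$th rule has a case $\Delta$ with $\Gamma_{j-1}\cup\Delta\nvdash\varphi$. Let $\Gamma_j=\Gamma_{j-1}\cup\Delta$. There is no finite derivation of $\varphi$ from $\bigcup_j\Gamma_j$. Hence $\bigcup_j\Gamma_j\cup\{\neg\varphi\}$ extends to a set $\Sigma$ that is maximal consistent in the finitary system.

The axioms prove $0\le\mathbb P(\psi)\le1$, so we can define
$$Q(\psi)=\inf\{q\in\mathbb Q:(\mathbb P(\psi)\le q)\in\Sigma\}.$$
By maximality and $\mathsf{Ineq}$, we have $[\mathbb P(\psi)\doteq Q(\psi)]\subseteq\Sigma$. A strict inequality that is true under $Q$ remains true on a rational box around the values involved. It therefore belongs to $\Sigma$, by $\mathsf{Ineq}$.

In particular, if $t>0$ under $Q$, then $(t>0)\in\Sigma$. If $t\le0$ under $Q$, then $(kt<1)\in\Sigma$ for every $k$, so the case of $\mathsf{Arch}$ chosen for $t$ was $\{t\le0\}$. Thus $Q$ satisfies exactly the formulas of $\Sigma$.

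The probability axioms make $Q$ a finitely additive probability on the algebra of sets defined by formulas. These sets are clopen, so compactness gives countable additivity on this algebra. Hence $Q$ extends to a Borel measure. ∎

Call a pair $(f,Z)$ *faithful* if two conditions hold for every $\alpha$:

- $f(\alpha)=\alpha[w]$ for each $h_{u,w}\in Z$ that applies to $\alpha$;
- if $f(\alpha)\ne{\uparrow}$, some member of $Z$ applies to $\alpha$.

An *enumerator* is an algorithm that reads only the random tape and lists a set $Z(\mathbf r)$ of certificates.

**Lemma 3.** *Let $Q$ be concentrated on faithful pairs. Suppose that, for some distribution of $\mathbf r$, the output of an enumerator has the law that $Z$ has under $Q$. Then there is a machine $\mathsf T$, depending only on the enumerator, such that $f_{\mathsf T,\mathbf r}$ has the law that $f$ has under $Q$.*

*Proof.* Fix an effective listing $h_1,h_2,\dots$ of the certificates. Define a world $F(Z)$ by $F(Z)(\alpha)=\alpha[w]$, where $h_{u,w}$ is the first member of $Z$ that applies to $\alpha$. If there is none, let $F(Z)(\alpha)={\uparrow}$. The map $F$ is Borel, and $f=F(Z)$ whenever $(f,Z)$ is faithful. So the Borel set $G=\{Z:(F(Z),Z)\text{ is faithful}\}$ has probability one.

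Consider the program that runs the enumerator and stops with $w$ as soon as a listed certificate $h_{u,w}$ applies to the current intervention. Let $\mathsf T$ be the machine given by Lemma 1. The enumeration is the same under all interventions. If $Z(\mathbf r)\in G$, all listed certificates that apply to a given $\alpha$ yield the same tape, so their order is irrelevant. Thus $f_{\mathsf T,\mathbf r}=F(Z(\mathbf r))$ almost surely. ∎

The next lemma is a form of the effective representation theorem of Di Gianantonio and Edalat [3], for the domain of subsets of a countable set. We give a direct proof by monotone couplings, the method of Mislove's non-effective version [13].

**Lemma 4.** *Let $Q$ be a law on sets of certificates. If the probabilities $Q(\theta)$ of positive certificate formulas are uniformly left-c.e., then some enumerator with fair coins has output law $Q$.*

*Proof.* For nonnegative reals, write $a\prec b$ if $a=0$ or $a<b$. For rational $a$, the relation $a\prec Q(\theta)$ is c.e. We can compute rationals $q_s(\theta)\prec Q(\theta)$ that converge to $Q(\theta)$ as $s\to\infty$.

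Effectively choose finite sets $\Theta_0\subseteq\Theta_1\subseteq\cdots$, where $\Theta_s$ represents the positive formulas in $h_1,\dots,h_s$ up to equivalence. We compute rational distributions $\sigma_s$ on subsets of $\{h_1,\dots,h_s\}$, beginning with the point mass $\sigma_0=\delta_\varnothing$, such that
$$a_s(\theta):=\max\{\sigma_{s-1}(\theta),q_s(\theta)\}\ \le\ \sigma_s(\theta)\ \prec\ Q(\theta)\qquad(\theta\in\Theta_s).\tag{1}$$
Condition (1) is c.e., so a search will find $\sigma_s$ provided one exists.

Let $\theta\in\Theta_s$, and obtain $\theta'$ by making $h_s$ false. Then $\theta'$ implies $\theta$, and it is either contradictory or equivalent to a member of $\Theta_{s-1}$. By induction,
$$\sigma_{s-1}(\theta)=\sigma_{s-1}(\theta')\prec Q(\theta')\le Q(\theta).$$
Hence $a_s(\theta)\prec Q(\theta)$.

Let $Q_s$ be the law of $Z\cap\{h_1,\dots,h_s\}$, and put $\tau=(1-\varepsilon)Q_s+\varepsilon\delta_\varnothing$. Then $\tau(\theta)=(1-\varepsilon)Q(\theta)$. For small $\varepsilon>0$, every $\theta\in\Theta_s$ with $Q(\theta)>0$ satisfies $a_s(\theta)<\tau(\theta)<Q(\theta)$. For the other $\theta$, all three numbers are zero. So any rational distribution with the same support as $\tau$, and close enough to $\tau$, satisfies (1).

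Strassen's theorem [19], in its finite form, concerns distributions $\sigma,\sigma'$ on a finite partial order. If $\sigma(U)\le\sigma'(U)$ for all upward closed $U$, they have a coupling $(A,A')$ with $A\le A'$ almost surely. In our case the order is inclusion, and every nonempty proper upward closed family is defined by a member of $\Theta_s$. By (1), the theorem applies to $\sigma_{s-1}$ and $\sigma_s$. Their monotone couplings form a nonempty rational polytope, so we can find a rational one.

These couplings define a Markov chain $A_0\subseteq A_1\subseteq\cdots$ in which $A_s$ has law $\sigma_s$. Its transition probabilities are rational and computable, so rejection sampling with fair bits simulates it. The enumerator lists $\bigcup_sA_s$.

A positive formula holds of this union iff it holds of all sufficiently late $A_s$. Its probability is therefore $\lim_s\sigma_s(\theta)$, which is $Q(\theta)$ by (1). Finite conjunctions of certificates are closed under intersection and generate the Borel sets. So the union has law $Q$. ∎

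*Proof of completeness in (a) and (b).* Suppose $\Gamma\nvdash\varphi$, and take $Q$ from Lemma 2. Apply $\mathsf{Cert}$ with $\beta$ ranging over the literals true in $\alpha[w]$. This shows that the first condition of faithfulness fails only on a countable union of null sets. By $\mathsf{Loc}$, the second condition fails at a given $\alpha$ with probability at most $1/k$, for every $k$. Thus $Q$ is concentrated on faithful pairs.

Since $\Gamma$ and $\varphi$ contain no certificates, Lemma 3 will give a model of $\Gamma\cup\{\neg\varphi\}$ once we have an enumerator for the law of $Z$. In the $\downarrow$ version the world is almost surely total, so this model halts almost surely under every intervention.

In (a), $Q$ satisfies a case of $\mathsf{Enum}$, and Lemma 4 provides the enumerator.

In (b), let $z_j$ be the indicator of $h_j\in Z$. For a binary word $b$, let $\#b$ be the integer with binary expansion $1b$. Give bit $\#b$ of the random tape the bias
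$$Q(z_{|b|+1}=1\mid z_1\cdots z_{|b|}=b),$$
or $0$ if the condition is null. The enumerator starts with $b$ empty. It repeatedly reads bit $\#b$, lists $h_{|b|+1}$ if that bit is $1$, and appends the bit to $b$. By the chain rule its output has the required law. The enumerator does not depend on $Q$, so neither does the machine. ∎

### 3.3 Completeness for Finitely Many Variables

Suppose only $X_1,\dots,X_n$ occur, and let $D$ be the finite set of $n$-tables. Terms are then functions of a distribution $\nu\in\mathbb R^D$, and linear terms are rational affine functions. For $d\in D$, put
$$Z_d=\{h_{u,d(u)}:u\in\{0,1,*\}^n,\ d(u)\ne{\uparrow}\},\qquad f_d=F(Z_d).$$
The pair $(f_d,Z_d)$ is faithful. The world $f_d$ has table $d$, and it is total if $d$ is.

The canonical models of [5] realize rational distributions. We need to realize more.

**Lemma 5.** *Let $\nu$ be a distribution on $D$. The law $\sum_d\nu(d)\delta_{f_d}$ on worlds is realized*

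1. *in $\mathcal M$, if $\nu(\psi)$ is left-c.e. for every positive basic formula $\psi$ in $X_1,\dots,X_n$;*
2. *in $\mathcal M_{\rm one}$, for every $\nu$.*

*Proof.* By Lemma 3 it suffices to enumerate $Z_d$, where $d$ has law $\nu$.

(1) Let $\theta$ be a positive certificate formula. Replace each $h_{u,w}$ of length $n$ by $\langle u\rangle w$, reading $w$ as a conjunction of literals. Replace all other certificates by $\langle\rangle\bot$. This gives a positive $\psi$ such that $Z_d\models\theta$ iff $d\models\psi$. The set of these $d$ is computable from $\theta$, and $D$ has finitely many subsets. So the probabilities of the formulas $\theta$ are uniformly left-c.e., and Lemma 4 applies.

(2) We sample $d$ exactly by encoding $\nu$ in the bias. Let $S$ be the support of $\nu$, and choose a rational $\eta$ with $0<\eta<\min_{d\in S}\nu(d)$. The distributions on $S$ with all weights at least $\eta$ form a rational simplex. There is a computable continuous map $g$ from $[0,1]$ into this simplex that maps $[1/3,2/3]$ onto it. To obtain one, compose Hilbert's space-filling curve with a polynomial surjection from a cube to the simplex, and extend by constants. Choose $p\in[1/3,2/3]$ with $g(p)=\nu$.

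We now use the iteration of Keane and O'Brien [10]. Put $g_0=g$. Suppose $g_k$ is a computable continuous map into the strictly positive distributions on $S$. Search for $m_k$ and rational distributions $c_{k,0},\dots,c_{k,m_k}$ such that
$$b_k(x):=\sum_{i=0}^{m_k}\binom{m_k}{i}x^i(1-x)^{m_k-i}c_{k,i}\ <\ 2g_k(x)$$
in every coordinate and for all $x\in[0,1]$. These exist by Bernstein's approximation theorem, since $g_k$ is bounded away from zero. The condition is c.e., since the minimum of a computable function on $[0,1]$ is computable. So the search ends.

Put $g_{k+1}=2g_k-b_k$. Its values are again strictly positive distributions. We have $g=\sum_{j<k}2^{-j-1}b_j+2^{-k}g_k$, and hence $g=\sum_{k\ge0}2^{-k-1}b_k$.

The sampler extracts fair bits from the odd positions of its tape by von Neumann's method: it reads pairs and keeps the first bit of each unequal pair. With these bits it chooses $k$ with probability $2^{-k-1}$. It counts the number $i$ of ones in the first $m_k$ even positions, and then draws $d$ from $c_{k,i}$ using further fair bits. At bias $p$, the law of $d$ is $g(p)=\nu$. ∎

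By Section 3.1, the condition in part 1 is also necessary. It therefore describes exactly the distributions on tables that fair-coin machines produce.

For (e) we refine the known fact that a nonempty convex effectively closed subset of $\mathbb R^m$ contains a computable point. Here *effectively closed* means that the complement is a c.e. union of rational open balls. We use the fact that an effectively closed singleton is computable [12, Fact 2.5].

**Lemma 6.** *If a c.e. set of Horn formulas in $X_1,\dots,X_n$ holds at some distribution on $D$, then it holds at a computable one.*

*Proof.* Let $S\ne\varnothing$ be the solution set, and let $V$ be the space of rational affine functions that vanish on $S$. As $V$ has a finite basis over $\mathbb Q$, membership in $V$ is decidable. Call a premise *active* if all the terms $t_1,\dots,t_k$ in its antecedent belong to $V$. The conclusion of an active premise holds throughout $S$.

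Let $K$ be the set of distributions satisfying $t\le0$ for every active premise with conclusion $t\le0$ or $t<0$. Then $K$ is compact, convex and effectively closed, and $S\subseteq K$.

Let $m=\dim K$. Choose a projection $\pi$ onto $m$ coordinates that is injective on the affine hull of $K$. Since $\pi(K)$ has nonempty interior in $\mathbb R^m$, it contains affinely independent rational points $y_0,\dots,y_m$. Each set $K\cap\pi^{-1}(y_i)$ is an effectively closed singleton $\{z_i\}$. So the $z_i$ are computable, and they span the affine hull of $K$.

Choose a computable $\tau>0$ that is transcendental over the field generated by the coordinates of the $z_i$. Such a number exists because, by the Lindemann–Weierstrass theorem, the numbers $e^{\sqrt p}$ for $p$ prime are algebraically independent. Put
$$z=\frac{\sum_i\tau^iz_i}{\sum_i\tau^i}.$$
This is a computable point of $K$. If a rational affine function $t$ vanishes at $z$, then $\sum_i\tau^it(z_i)=0$. Hence $t$ vanishes at every $z_i$, and so on $K$. That is, $t(z)=0$ implies $t\in V$.

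It follows that every inactive premise has a false antecedent at $z$. For an active premise we have $t(z)\le0$, since $z\in K$. If its conclusion is strict, then $t<0$ on $S$, so $t\notin V$ and $t(z)<0$. Thus $z\in S$. ∎

*Proof of completeness in (c), (d) and (e).* Suppose $\Gamma\nvdash\varphi$, and choose $n$ to cover the variables of $\Gamma$ and $\varphi$. Take $Q$ from Lemma 2, and let $\nu$ be the law of the $n$-table. Then $\nu$ satisfies $\Gamma\cup\{\neg\varphi\}$.

In (c), $\mathsf{Enum}_0$ gives the hypothesis of Lemma 5(1). In (d), apply Lemma 5(2).

In (e), add to $\Gamma$ each inequality of $\varphi$ or its negation, whichever holds at $\nu$. The enlarged set is still c.e. and Horn, and it implies $\neg\varphi$. It has a computable solution by Lemma 6, to which Lemma 5(1) applies. This completes the proof of Theorem 1. ∎

For finite $\Gamma$ no case rule is needed, by the usual normal form argument [4,5,8]. Indeed, $\mathsf{AX}$ proves that the probabilities of the tables form a distribution, and it expresses each $\mathbb P(\psi)$ as a sum of them. So if $\varphi$ has no finite derivation from $\Gamma$, then by $\mathsf{Ineq}$ some real $\nu$ satisfies $\Gamma\cup\{\neg\varphi\}$. By Tarski's transfer principle, $\nu$ can be taken algebraic, hence computable, and Lemma 5(1) applies. This recovers the completeness theorem of [5].

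### 3.4 Limits on Simpler Systems

The cases of $\mathsf{Enum}$ and $\mathsf{Enum}_0$ are infinite sets of hypotheses. The customary infinitary systems [1,15,16] instead have countably many *Hilbert-style rule instances* $(\Theta,\theta)$, which infer one formula $\theta$ from a possibly infinite set $\Theta$. Axioms are the instances with $\Theta=\varnothing$. This format is insufficient for both $\mathcal M$ and $\mathcal M^\downarrow$.

**Proposition 1.** *Let $R$ be a countable set of Hilbert-style rule instances in $\mathcal L$, each satisfying $\Theta\models_{\mathcal M^\downarrow}\theta$. There is a set $\Gamma$ of linear inequalities in the single variable $X_1$ that has no model in $\mathcal M$, but whose closure under $R$ contains no contradiction.*

*Proof.* For $b=0,1$, let $d_b$ be the total $1$-table with $d_b(*)=b$. For $x\in[0,1]$, put $Q_x=x\delta_{f_{d_1}}+(1-x)\delta_{f_{d_0}}$. If $x$ is computable, $Q_x$ is realized in $\mathcal M^\downarrow$ by Lemma 5. The truth set $\{x:Q_x\models\chi\}$ of any formula $\chi$ is a finite union of intervals, possibly degenerate, with algebraic endpoints.

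For $(\Theta,\theta)\in R$, let $B$ be the set of $x$ such that $Q_x$ satisfies $\Theta\cup\{\neg\theta\}$. By hypothesis $B$ contains no computable number. Suppose $B$ were dense in an open interval $J$. Then each formula of $\Theta\cup\{\neg\theta\}$ would hold throughout $J$, except at finitely many algebraic points. So $B$ would contain every transcendental point of $J$, including computable ones. Hence $B$ is nowhere dense.

There are countably many sets $B$ and countably many left-c.e. reals. By Baire's theorem, some $x$ lies in no $B$ and is not left-c.e. The formulas true under $Q_x$ are closed under $R$, and none is a contradiction. They include all rational upper and lower bounds on $\mathbb P(\langle\rangle X_1)$ that are true of $x$. These bounds have no model in $\mathcal M$. ∎

The next example shows that (c), (d) and (e) fail for infinitely many variables. It also explains why $\mathsf{Enum}$ is stated for certificates: even in the presence of $\mathsf{Loc}$, requiring all probabilities of basic formulas to be uniformly computable would not guarantee a fair-coin model.

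**Proposition 2.** *There is a decidable set of equations $\mathbb P(\psi)=1$ that has no model in $\mathcal M_{\rm one}$, but has a model in $\mathcal M^\downarrow_{\rm all}$ whose probabilities of basic formulas form a computable $\{0,1\}$-valued function.*

*Proof.* Fix an enumeration of an undecidable set $E$ of positive integers, in which each $n\in E$ appears at exactly one stage $s(n)\ge1$. Consider the status words $u_n={*}1^n$ and, for $n\in E$, $v_n={*}1^n{*}^{s(n)}1$. The equations are
$$\mathbb P(\langle u_n\rangle\neg X_1)=1\quad(n\ge1),\qquad\mathbb P(\langle v_n\rangle X_1)=1\quad(n\in E).$$

Let $f(\alpha)$ be the initial tape of $\alpha$, with square $1$ changed to $1$ if $\alpha$ begins with some $v_n$. This total world is computable, and its point mass satisfies the equations.

For each $\alpha$, a finite prefix settles whether $\alpha$ begins with some $v_n$. Indeed, reading to the end of the block of ones starting at square $2$ leaves at most one candidate. So $(f,Z)$ is faithful when $Z$ consists of all $h_{u,w}$ such that $f(\alpha)=\alpha[w]$ whenever $h_{u,w}$ applies to $\alpha$. The construction for (b) gives the required model.

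Now suppose a machine with bias $p\in(0,1)$ satisfies the equations. Given $n$, search for a finite prefix of the random tape on which its run under $u_n$ halts with $X_1=0$. Let $N$ be the largest memory square visited. If $n\in E$ and $s(n)>N$, the same run occurs under $v_n$, with positive probability. This contradicts the equations. So $n\in E$ iff $n$ is enumerated by stage $N$, and $E$ is decidable, a contradiction. ∎

The other two hypotheses on $\Gamma$ in (e) are also needed. The rational bounds used in Proposition 1 are Horn and satisfiable in $\mathcal M^\downarrow_{\rm one}$, so enumerability cannot be dropped. Theorem 2 below shows that the Horn condition cannot be dropped, since it separates $\mathcal M$ from $\mathcal M_{\rm one}$ on c.e. linear premises in one variable.

## 4 Computational Complexity

Satisfiability of a single linear formula is $\mathsf{NP}$-complete [5]. For infinite sets, the complexity depends on both the coins and the halting requirement.

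**Theorem 2.** *Given an index of a c.e. set $\Gamma\subseteq\mathcal L$, deciding whether $\Gamma$ has a model is*

1. *$\Sigma^0_3$-complete for $\mathcal M^\downarrow$;*
2. *$\Sigma^0_4$-complete for $\mathcal M$;*
3. *$\Sigma^1_1$-complete for $\mathcal M_{\rm one}$ and $\mathcal M_{\rm all}$, with or without $\downarrow$.*

*The lower bounds hold for linear formulas in the single probability $\mathbb P(\langle\rangle X_1)$.*

*Proof.* We begin with the upper bounds. By inclusion–exclusion, the probability of a basic formula is an integer combination of probabilities of conjunctions of conditionals. For fair-coin machines it is therefore uniformly computable from $\varnothing'$. Truth of a formula is then decidable from $\varnothing''$, and $\mathsf T\models\Gamma$ is $\Pi^0_3$. Quantifying over $\mathsf T$ gives $\Sigma^0_4$.

Membership in $\mathcal M^\downarrow$ is $\Pi^0_2$: it says that $\mathbb P(\langle\alpha\rangle\top)>1-1/k$ for all $\alpha$ and $k$. For machines in this class, probabilities are uniformly computable. One waits until the finitely many relevant runs have all halted on a set of measure greater than $1-\varepsilon$. So on this class $\mathsf T\models\Gamma$ agrees with a $\Pi^0_2$ condition, which gives $\Sigma^0_3$.

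For biased coins, the same conditions are arithmetical in a code for the biases. Quantifying over that code gives $\Sigma^1_1$.

For the lower bounds, the possible values of $\mathbb P(\langle\rangle X_1)$ in $[0,1]$ are

- the computable reals, in $\mathcal M^\downarrow$;
- the left-c.e. reals, in $\mathcal M$;
- all reals, in the four biased classes.

We have already seen that no other values occur. To realize $x$, apply Lemma 5 with weight $x$ on the table $d_1$ of Proposition 1. Put the remaining weight on the nowhere defined table in the case of $\mathcal M$, and on $d_0$ in the other cases.

Encode $y\in\mathbb N^{\mathbb N}$ by the binary expansion
$$x(y)=0.1^{y(0)}0\,1^{y(1)}0\cdots.$$
This is a continuous bijection onto $[0,1)$, increasing for the lexicographic order. It maps cylinders to half-open dyadic intervals, and $x(y)$ is computable iff $y$ is.

Let $C\subseteq\mathbb N^{\mathbb N}$ be a $\Pi^0_1$ class, that is, the complement of a c.e. union of cylinders. Let $\Gamma_C$ say that $\mathbb P(\langle\rangle X_1)$ is less than $1$ and lies in none of the corresponding intervals. An index for $\Gamma_C$ is computable from one for $C$. A model satisfies $\Gamma_C$ iff its value of $\mathbb P(\langle\rangle X_1)$ lies in $x(C)$.

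Nonemptiness of $C$ is $\Sigma^1_1$-complete [17], which proves part 3.

The set of indices of partial computable functions having a total computable extension is $\Sigma^0_3$-complete [18, Ch. IV]. The total extensions of a given partial computable function form a $\Pi^0_1$ class, uniformly in its index. This proves part 1; compare the index set results of [2].

For part 2, let $A$ be $\Sigma^0_4$. Finiteness of the c.e. set $W_i$ is $\Sigma^0_2$-complete [18, Ch. IV]. So there is a computable $g$ with
$$e\in A\iff\exists a\,\forall m\ \ W_{g(e,a,m)}\text{ is finite}.$$
Let $\ell_s(a,m)$ be the last stage $\le s$ at which a new element enters $W_{g(e,a,m)}$, or $0$ if there is none. Define the $\Pi^0_1$ class
$$C_e=\{y:\ \ell_s(y(0),m)=y(m+1)\text{ for all }m\text{ and all }s\ge y(m+1)\}.$$
If $y\in C_e$, then $y(0)$ witnesses $e\in A$.

Conversely, let $a$ witness $e\in A$, and put $y_s=(a,\ell_s(a,0),\ell_s(a,1),\dots)$. These sequences are uniformly computable. Each coordinate is nondecreasing and eventually constant in $s$, and the limit $y$ lies in $C_e$. Hence $x(y)=\sup_sx(y_s)$ is left-c.e. Therefore $e\in A$ iff $\Gamma_{C_e}$ has a model in $\mathcal M$. ∎

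## 5 Conclusion and Future Work

We have extended the completeness theorem for probabilistic simulation models from finite to arbitrary sets of premises, keeping its two classes of models. The systems are infinitary, as they must be, and Proposition 1 shows that countably many infinitary rules of the customary kind would not suffice in the original language.

For infinitely many variables our derivations use certificates. We do not know a comparably simple system that stays within $\mathcal L$. Proposition 2 shows that such a system must account for how far a machine reads, as well as for the computability of its probabilities.

We have also not treated the computable recursive structural models of [7,8]. These obey further principles, including composition and well-foundedness of causal influence, which the machines constructed here need not satisfy. It would be interesting to find a strongly complete system for them.
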